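\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}

\title{Global High-Order Convergence of Greedy Parabolic Target-Following Methods without Non-Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nesterov proved that a parabolic target-following method with second-order prediction converges cubically near a non-degenerate solution of a linear program. We remove the non-degeneracy assumption, allow prediction of any order $p$, and make the estimate global. For every strictly feasible problem with $n$ variables and $m$ equations, there are at most $m(n-m)$ critical values of the target parameter. After an initial stage, the method converges with order $p+1$ between any two consecutive ones. The constant in this estimate is explicit and independent of the objective and the right-hand side.

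Consequently, from a well-centered point, accuracy $\epsilon$ is reached in $O(n^2\ln(np\kappa^*)+n^2\ln\ln\frac1\epsilon)$ iterations, where $\kappa^*$ is the scale-invariant circuit imbalance of the matrix. In the first term, the known bounds have $n^{3.5}$ for the Mizuno--Todd--Ye method and $n^{2.5}$ for layered least squares methods. The same argument reduces the Monteiro--Tsuchiya bound on the curvature of the central path from $n^{3.5}$ to $n^2$. Finally, we show that the number of critical values, and for $p=1$ the coefficient of $\ln\ln\frac1\epsilon$, are sharp up to a factor $O(\ln^2n)$.
\end{abstract}

\section{Introduction}

{\bf Motivation.} We study the primal-dual pair
\begin{equation}\label{LP}
\min_{x\ge0}\{\la c,x\ra:\ Ax=b\}\;=\;\max_{y,\ s\ge0}\{\la b,y\ra:\ s+A^Ty=c\},
\end{equation}
where $A\in\R^{m\times n}$ has rank $m$ and $1\le m<n$. Parabolic target-following methods \cite{PTS,AFF} solve it in one phase from any strictly feasible point. In \cite{Nes}, Nesterov presented two such methods which combine the bound $O(\sqrt n\ln\frac1\epsilon)$ with local quadratic and local cubic convergence. His local analysis needs a unique non-degenerate solution, and its extension to complementarity problems \cite{LCP} also assumes non-degeneracy. Moreover, it applies in a neighborhood which can be arbitrarily small for a fixed matrix $A$. Elsewhere, only the linear rate is guaranteed.

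We remove both restrictions without changing the methods. They are the cases $p=1$ and $p=2$ of a scheme with prediction of order $p$. Let $\mu_k$ be its target for the normalized duality gap. Fix an optimal basic pair $(x_*,s_*)$, and call the positive products $x_*^{(i)}s_*^{(j)}$ the {\em critical values}. Our main result (Theorem~\ref{th-Main}) says that, after an initial stage,
\begin{equation}\label{law}
\mu_{k+1}\;\le\;\mu_k\Big(\frac{\Gamma\mu_k}{\nu_+}\Big)^p+\Gamma\nu_-
\end{equation}
whenever $\mu_k$ lies between consecutive critical values $\nu_-<\nu_+$. Here $\Gamma$ is a polynomial in $n$, $p$, and the circuit imbalance $\kappa$ of $A$. Below the smallest critical value we have $\nu_-=0$. For $p=2$, this gives the cubic rate for every strictly feasible problem.

We also show that most steps made near the critical values are much longer than the worst-case estimate suggests, if there are many such steps. As a result (Theorem~\ref{th-Comp}), the number of iterations needed for $\mu_k\le\epsilon$ is
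\begin{equation}\label{total}
O\Big(\sqrt n\ln\frac{n\mu_0}{\sigma_0}+n\sqrt{m(n-m)}\,\ln(np\kappa^*)\Big)
+\big(m(n-m)+1\big)\log_{p+1}\ln\frac{\mu_0}{\epsilon},
\end{equation}
where $\sigma_0=\min_ix_0^{(i)}s_0^{(i)}$. The term with $\sigma_0$ is the price of an arbitrary start, which is paid in \cite{Nes} as well.

Two lines of earlier work are closest to ours. The first concerns asymptotic rates in the classical neighborhoods of the central path. Quadratic convergence without non-degeneracy was proved in \cite{Meh,YGTZ}, and arbitrarily high orders were obtained in \cite{SWM}, using power series predictors which go back to \cite{MAR}. These results describe the final stage of the process. Inequality (\ref{law}) also covers the earlier stages and has an explicit constant.

The second line started with Vavasis and Ye \cite{VY}, who split the central path into $O(n^2)$ curved and almost straight pieces. Monteiro and Tsuchiya \cite{MT05} proved that the Mizuno--Todd--Ye method \cite{MTY} accelerates on the straight pieces and needs
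\[
O\big(n^{3.5}\ln(n\kappa^*)+n^2\ln\ln(\mu_0/\epsilon)\big)
\]
iterations from a well-centered point. In \cite{MT08}, they bounded the curvature integral of \cite{SSZ} by $O(n^{3.5}\ln(n\kappa^*))$. With layered least squares steps, an exact solution is found in $O(n^{2.5}\ln n\,\ln(n\kappa^*))$ iterations \cite{DHNV}. Related bounds, for subspace and trust region steps, are expressed through the straight line complexity \cite{ADLNV,DMNV}, which was connected with circuit imbalances in \cite{DKNOV}. The corresponding factor in (\ref{total}) is at most $n^2/2$, and it is achieved by ordinary Newton systems. To our knowledge, this bound is new for path-following methods, as is the lower bound of Theorem~\ref{th-Low}.

Some limitations should be stated. Our $\kappa$ involves all bases, while the constant in \cite{Nes} involves only the optimal one. Hence, for a non-degenerate problem, the neighborhood in \cite{Nes} can be larger than ours. Unlike layered least squares methods, the schemes studied here do not terminate finitely in general. We do not know whether the term with $\kappa^*$ in (\ref{total}) is sharp.

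{\bf Contents.} Section~\ref{sc-Met} describes the method and its initial stage. In Section~\ref{sc-UTD}, we estimate the search directions without non-degeneracy assumptions. Inequality (\ref{law}) is proved in Section~\ref{sc-Main}, and the bound (\ref{total}) in Section~\ref{sc-Comp}. Section~\ref{sc-Low} contains the lower bounds.

{\bf Notations.} Components of vectors are written as $x^{(i)}$, and operations on vectors are component-wise. The vector of ones is $e$, and $X={\rm Diag}(x)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The symbol $[p=1]$ equals one if $p=1$ and zero otherwise. A {\em basis} is a set $J$ of $m$ indices with non-singular $A_J$. We put
\[
\kappa=\kappa(A)=\max_{J}\max_{i,j}\big|(A_J^{-1}A)^{(i,j)}\big|\ge1,\qquad
\kappa^*=\inf_{d>0}\kappa(A\,{\rm Diag}(d)).
\]
Several papers cited above use $\bar\chi=\max_J\|A_J^{-1}A\|$. Since $\kappa\le\bar\chi\le n\kappa$, this does not change their bounds. Constants in $O(\cdot)$ depend only on the parameter $\beta$ of the method.

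\section{Predictor-corrector scheme}\label{sc-Met}

We recall the framework of \cite{PTS,AFF,Nes}. Our only assumption is that the set
\[
{\cal F}_0=\{u=(x,s,y):\ Ax=b,\ s+A^Ty=c,\ x,s>0\}
\]
is non-empty. A {\em target} is a vector $w=(v^{(0)},v)\in\R\times\R^n$ with $v^{(0)}>\|v\|^2$. Define
\[
\mu=\frac{v^{(0)}}{n+1},\qquad \rho=\mu-\frac{\|v\|^2}{n+1},\qquad h=\frac{\|v\|^2}{n+1}\,e-v^2\in\R^n .
\]
For $z=(u,w)$, the residual $r\in\R^{n+1}$ has the components $r^{(0)}=v^{(0)}-\la s,x\ra$ and $r^{(i)}=(xs-v^2)^{(i)}$. Their sum is $(n+1)\rho$. If $u\in{\cal F}_0$ and $r>0$, then the duality gap is less than $(n+1)\mu$, and we define
\[
\Psi(z)=-\sum_{i=0}^n\ln\frac{r^{(i)}}{\rho},\qquad
\chi_j^2(z)=\sum_{i=0}^n\frac{(r^{(i)}-\rho)^2}{(r^{(i)})^j\rho^{2-j}},\qquad
\delta(z)=\frac{\chi_1^2(z)}{\chi_2(z)},
\]
with $0/0=0$. At all other points, $\Psi=+\infty$. Let $\omega_*(t)=-t-\ln(1-t)$. We use three known facts:
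\begin{equation}\label{facts}
\Psi\le\omega_*(\chi_0)\ \mbox{ if }\chi_0<1,\qquad \delta\le\chi_0,\qquad
\delta\le\beta<\tfrac13\ \Rightarrow\ \chi_0\le\frac{\beta}{1-\beta}<\tfrac12 .
\end{equation}
The first follows from the series for the logarithm, the second is the Cauchy--Schwarz inequality, and the third is (4.3) in \cite{Nes}.

The {\em Universal Tangent Direction} $\Delta(a)$ with right-hand side $a\in\R^n$ solves
\[
S\Delta^x+X\Delta^s=a,\qquad A\Delta^x=0,\qquad \Delta^s+A^T\Delta^y=0 .
\]
Consider the directions
\begin{equation}\label{dirs}
\Delta_1=\Delta(h-xs),\qquad
\Delta_j=\Delta\Big(-[j=2]\,h-\sum_{i=1}^{j-1}\Delta_i^x\Delta_{j-i}^s\Big),\quad j\ge2 .
\end{equation}
All of them are obtained from one factorization of $AXS^{-1}A^T$. By construction, we have the identity of formal power series
\begin{equation}\label{series}
\Big(x+\sum_{j\ge1}\alpha^j\Delta_j^x\Big)\Big(s+\sum_{j\ge1}\alpha^j\Delta_j^s\Big)=(1-\alpha)(xs+\alpha h).
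\end{equation}

\begin{equation}\label{method}
\fbox{\begin{minipage}{0.84\textwidth}
\begin{center}{\bf Parabolic Target-Following Method of Order $p$}\end{center}
{\bf Initialization.} Choose $p\ge1$, $\beta\in(0,\frac13)$, and $u_0\in{\cal F}_0$. Set $A_\psi=\omega_*\big(\frac{2\beta}{1-\beta}\big)$, $\sigma_0=\min_i(x_0s_0)^{(i)}$, and
\[
w_0=\big(\la s_0,x_0\ra+\sigma_0,\ \sqrt{x_0s_0-\sigma_0e}\,\big).
\]
{\bf $k$th iteration ($k\ge0$).}

\smallskip
{\bf a)} {\sc Corrector steps.} While $\delta(u_k,w_k)>\beta$, replace $u_k$ by a minimizer of $\Psi(\cdot,w_k)$ along the direction $\Delta(\rho e+v^2-xs)$.

\smallskip
{\bf b)} {\sc Predictor step.} Compute the directions (\ref{dirs}) and define
\[
z(\alpha)=\Big(u_k+\sum_{j=1}^p\alpha^j\Delta_j,\ (1-\alpha)w_k\Big).
\]
Let $\bar\alpha$ be the supremum of $\alpha<1$ such that $\Psi(z(\cdot))\le A_\psi$ on $[0,\alpha]$. Choose $\alpha_k\le\bar\alpha$ with $\frac{\alpha_k}{1-\alpha_k}\ge\frac{\bar\alpha}{2(1-\bar\alpha)}$, and set $(u_{k+1},w_{k+1})=z(\alpha_k)$.
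\end{minipage}}
\end{equation}

If $\bar\alpha=1$, then $z(1)$ gives an optimal solution, and we stop with $\mu_{k+1}=0$. For $p=1$ and $p=2$, these are the methods ACPTFM and PTFM2 of \cite{Nes}, with the accuracy of the search made explicit. Let us check first that an iteration needs $O(1)$ factorizations.

\begin{lemma}\label{lm-Cor}
There is $C_0\ge4$, depending only on $\beta$, such that $\Psi(z)\le A_\psi$ implies $C_0^{-1}\rho e\le r\le C_0\rho e$. Step a) consists of $O(1)$ corrector steps.
\end{lemma}
\begin{proof}
Let $g=r/\rho-e$. Since $\la g,e\ra=0$, the value $\Psi$ is the sum of the non-negative terms $g^{(i)}-\ln(1+g^{(i)})$. This gives $C_0$, and then $\Psi\ge\|g\|^2/(2C_0^2)$.

A corrector step of size $\alpha$ replaces $g$ by $(1-\alpha)g+\alpha^2g'$, where $g'=(0,\Delta^x\Delta^s)/\rho$. Since $\la\Delta^x,\Delta^s\ra=0$, we have
\[
\|g'\|_1\le\frac1{2\rho}\Big\|\frac{\rho e+v^2-xs}{\sqrt{xs}}\Big\|^2\le\frac{C_0}2\|g\|^2=O(1).
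\]
By convexity, for all $\alpha$ below a constant, the new value of $\Psi$ is at most $(1-\alpha)\Psi+O(\alpha^2)$. If $\delta>\beta$, then $\|g\|>\beta$ by (\ref{facts}). Hence, each step decreases $\Psi$ by a positive constant.
\end{proof}

Consider now a predictor step. Let $d=\sqrt{x/s}$. Denote by $Q$ the orthogonal projector onto the range of $DA^T$, and put $P=I-Q$. We use the scaled vectors
\[
\xi=\sqrt{\frac{xs}{\rho}},\qquad \eta=\frac{h}{\rho\,\xi},\qquad
\bar x_j=\frac{D^{-1}\Delta_j^x}{\sqrt\rho},\qquad \bar s_j=\frac{D\Delta_j^s}{\sqrt\rho}.
\]
By (\ref{facts}), $\xi^2\ge\frac12e$. The vectors $\bar x_j$ and $\bar s_j$ are the images of their sum under $P$ and $Q$, and
\begin{equation}\label{scaled}
\bar x_1+\bar s_1=\eta-\xi,\qquad
\bar x_j+\bar s_j=-[j=2]\,\eta-\frac1\xi\sum_{i=1}^{j-1}\bar x_i\bar s_{j-i},\quad j\ge2 .
\end{equation}
The extended vector $h_+=\big(\frac{\|v\|^2}{n+1},h\big)$ has zero sum, and $\|h_+\|^2=\|v\|_4^4-\frac{\|v\|^4}{n+1}\le\|v\|^4$. In particular, $\|\eta\|\le\sqrt2\,\|v\|^2/\rho$. Define
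\[
{\cal R}(\alpha)=\sum_{i,j\le p,\ i+j>p}\alpha^{i+j}\|\bar x_i\bar s_j\|+[p=1]\,\alpha^2\frac{\|v\|^2}{\rho}.
\]

\begin{lemma}\label{lm-Step}
If $\alpha\in(0,1)$ and ${\cal R}(\alpha)\le\beta(1-\alpha)$, then $\frac{\mu_k}{\mu_{k+1}}\ge1+\frac{\alpha}{2(1-\alpha)}$.
\end{lemma}
\begin{proof}
At the point $z(\alpha)$, we have $\rho(\alpha)=(1-\alpha)\big(\rho+\alpha\frac{\|v\|^2}{n+1}\big)\ge(1-\alpha)\rho$. Identity (\ref{series}) gives
\[
r(\alpha)-\rho(\alpha)e=(1-\alpha)(r-\rho e)+\sum_{i,j\le p,\ i+j>p}\alpha^{i+j}(0,\Delta_i^x\Delta_j^s)+[p=1]\,\alpha^2h_+ .
\]
For the component with index $0$, this holds because both sides have zero sum. Hence, $\chi_0(z(\alpha))\le\frac\beta{1-\beta}+\frac{{\cal R}(\alpha)}{1-\alpha}\le\frac{2\beta}{1-\beta}<1$. The same bound holds for all smaller steps. Therefore the residuals stay positive, and by continuity so do $x$ and $s$. By (\ref{facts}), $\bar\alpha\ge\alpha$. It remains to use the rule for $\alpha_k$.
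\end{proof}

The next lemma uses a standard majorant argument (compare with \cite{HY}). It is important for Section~\ref{sc-Comp} that the first direction is measured only in the $\ell_\infty$-norm.

\begin{lemma}\label{lm-K}
Let $K\ge1$ satisfy $\|\bar x_1\|_\infty,\|\bar s_1\|_\infty\le K$ and $\|\bar x_1\bar s_1\|,\ \|v\|^2/\rho\le K^2$. Then $\frac{\mu_k}{\mu_{k+1}}\ge1+\frac{\beta}{64K}$.
\end{lemma}
\begin{proof}
Put $t_1=2K$ and $t_j=\|\bar x_j+\bar s_j\|$ for $j\ge2$. Then $\|\bar x_i\bar s_j\|\le t_it_j$ and $\|\bar x_1\bar s_1\|+\|v\|^2/\rho\le t_1^2$. By (\ref{scaled}), $t_j\le2\sum_{i=1}^{j-1}t_it_{j-i}$ for $j\ge2$. Since $\sum_{i=1}^{j-1}i^{-2}(j-i)^{-2}\le8j^{-2}$, induction gives $t_j\le(32K)^j/(16j^2)$. For $\alpha=\frac{\beta}{32K}$, we obtain ${\cal R}(\alpha)\le(\sum_j\alpha^jt_j)^2\le\beta^2/64\le\beta(1-\alpha)$. Now apply Lemma~\ref{lm-Step}.
\end{proof}

We call a point $u\in{\cal F}_0$ {\em $\mu$-balanced} if $\frac13\mu e\le xs\le2\mu e$. Put $\bar\mu=\frac{\mu_0}{2(n+1)}$. The iterations with $\mu_k>\bar\mu$ form the {\em initial stage}. For $p\le2$, the linear rate in the next lemma is known from \cite{Nes}.

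\begin{lemma}\label{lm-Init}
We have $\mu_k\le\frac{\mu_0^2}{\sigma_0}(1+\gamma)^{-k}$, where $\gamma=\frac{\beta}{192\sqrt{n+1}}$. Thus, the initial stage has $O(\sqrt n\ln\frac{n\mu_0}{\sigma_0})$ iterations. Every later predictor step starts at a $\mu_k$-balanced point, where
\begin{equation}\label{late}
\|\xi\|_\infty\le2,\qquad \|\eta\|\le\mu_k/\bar\mu,\qquad \|v\|^2/\rho\le\mu_k/\bar\mu .
\end{equation}
\end{lemma}
\begin{proof}
Let $G=\mu/\rho\ge1$. Both $\|\xi\|^2$ and $\|v\|^2/\rho$ are at most $(n+1)G$. Since $xs\ge\frac\rho2e+v^2$,
\[
\|\eta\|^2\le\frac{2n\|v\|^4}{(n+1)^2\rho^2}+\frac{\|v\|^2}{\rho}\le3(n+1)G^2 .
\]
Hence, Lemma~\ref{lm-K} applies with $K=3\sqrt{n+1}\,G$. All targets are proportional to $w_0$, so $\rho_k=\mu_k-c_0\mu_k^2$ with a fixed $c_0\in[0,1/\mu_0)$. Consequently,
\[
\frac{\rho_{k+1}}{\mu_{k+1}^2}-\frac{\rho_k}{\mu_k^2}=\frac1{\mu_{k+1}}-\frac1{\mu_k}\ge\frac{\beta}{64K\mu_k}=\gamma\,\frac{\rho_k}{\mu_k^2}.
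\]
As $\rho_0=\sigma_0$ and $\rho_k\le\mu_k$, the rate follows.

If $\mu\le\bar\mu$, then $\|v\|^2=(n+1)c_0\mu^2\le\frac{\mu^2}{2\bar\mu}\le\frac\mu2$ and $\rho\ge\frac56\mu$. Together with $\frac12\rho e\le r\le\frac32\rho e$, this gives the remaining statements.
\end{proof}

\section{Global size of Universal Tangent Direction}\label{sc-UTD}

Fix an optimal basic pair $(x_*,s_*)$. It need not be unique or strictly complementary. Let ${\cal X}$ and ${\cal S}$ be the sets of logarithms of the positive components of $x_*$ and $s_*$. Then $|{\cal X}|\le m$ and $|{\cal S}|\le n-m$, so there are at most $m(n-m)$ critical values.

In this section, $u$ is an arbitrary $\mu$-balanced point. Since $\la x-x_*,s-s_*\ra=0$, we have
\begin{equation}\label{gap}
\la s,x_*\ra+\la s_*,x\ra=\la s,x\ra\le2n\mu .
\end{equation}

By a theorem of Dikin and of Ben-Tal and Teboulle (see \cite{BT}), the matrix $DQD^{-1}=D^2A^T(AD^2A^T)^{-1}A$ is a convex combination of the matrices $A_J^{-1}A$, completed by zero rows outside $J$. Thus, its entries are bounded by $\kappa$ in absolute value. The projectors are symmetric, and their diagonal entries lie in $[0,1]$. Therefore,
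\begin{equation}\label{entries}
|P^{(i,j)}|,\ |Q^{(i,j)}|\;\le\;\kappa\min\Big\{\frac{d^{(i)}}{d^{(j)}},\frac{d^{(j)}}{d^{(i)}}\Big\}\qquad\mbox{for all }i,j.
\end{equation}

Consider the relative sizes of the affine-scaling direction,
\[
\theta_x=\frac{\Delta^x(xs)}{x}=\frac{P\sqrt{xs}}{\sqrt{xs}},\qquad
\theta_s=\frac{\Delta^s(xs)}{s}=\frac{Q\sqrt{xs}}{\sqrt{xs}},\qquad \theta_x+\theta_s=e .
\]
Let $\ell_x^{(i)}$ be the distance from $\ln x^{(i)}$ to ${\cal X}$, and let $\ell_s^{(i)}$ be the distance from $\ln s^{(i)}$ to ${\cal S}$. The distance to an empty set is infinite. Put $\Theta=37n^2\kappa$.

\begin{lemma}\label{lm-Key}
For all $i$, we have $|\theta_s^{(i)}|\le\Theta\exp(-\ell_x^{(i)})$ and $|\theta_x^{(i)}|\le\Theta\exp(-\ell_s^{(i)})$.
\end{lemma}
\begin{proof}
Since $\sqrt{xs}=D^{-1}x$ and $A(x-x_*)=0$, we have $Q\sqrt{xs}=QD^{-1}x_*$. By (\ref{entries}),
\[
|\theta_s^{(i)}|\le\kappa\sum_j\frac{x_*^{(j)}}{x^{(i)}}\min\Big\{1,\Big(\frac{d^{(i)}}{d^{(j)}}\Big)^2\Big\}.
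\]
A term with $x_*^{(j)}\le x^{(i)}$ is at most $\exp(-\ell_x^{(i)})$. Any other term is at most
\[
\frac{(x_*^{(j)}s^{(j)})^2}{(xs)^{(i)}(xs)^{(j)}}\cdot\frac{x^{(i)}}{x_*^{(j)}}
\le9\Big(\frac{x_*^{(j)}s^{(j)}}{\mu}\Big)^2\exp(-\ell_x^{(i)}).
\]
By (\ref{gap}), the whole sum is at most $(n+36n^2)\exp(-\ell_x^{(i)})$. The second inequality follows in the same way from $P\sqrt{xs}=PDs_*$.
\end{proof}

Following \cite{MT05,ADLNV}, we partition the indices by the affine-scaling direction. Let $B=\{i:\theta_s^{(i)}\ge\frac12\}$, and let $N$ be its complement. For $\bar x,\bar s\in\R^n$, define their {\em large part} $f\in\R^n$ and {\em small part} $g\in\R^n$ by
\[
f_B=\bar x_B,\quad f_N=\bar s_N,\qquad g_B=\bar s_B,\quad g_N=\bar x_N .
\]
The next theorem replaces the representation through the optimal basis used in \cite{Nes}.

\begin{theorem}\label{th-Form}
Let $0\le\nu_-<\mu<\nu_+$, and let $(\nu_-,\nu_+)$ contain no critical value. Assume that $\tau_+=\mu/\nu_+$ and $\tau_-=\nu_-/\mu$ do not exceed $\Theta^{-3}$. Then there are an orthogonal projector $\Pi$ and matrices $E_+$, $E_-$ with
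\[
\|E_\pm\|\le\Theta^3\tau_\pm,\qquad \|\Pi\sqrt{xs}\|\le\tfrac12\Theta^4\tau_-\sqrt\mu,
\]
such that the large and small parts of any $\bar x\in{\rm range}\,P$ and $\bar s\in{\rm range}\,Q$ satisfy
\begin{equation}\label{form}
(I-\Pi)f=E_+g,\qquad \Pi g=E_-f .
\end{equation}
\end{theorem}
\begin{proof}
{\em 1. Separation of scales.} Let $i\in B$ and $j\in N$. By Lemma~\ref{lm-Key}, $x^{(i)}$ is within a factor $2\Theta$ of a positive component of $x_*$, and $s^{(j)}$ is within a factor $2\Theta$ of a positive component of $s_*$. Hence, the ratio
\[
\frac{d^{(i)}}{d^{(j)}}=\frac{x^{(i)}s^{(j)}}{\sqrt{(xs)^{(i)}(xs)^{(j)}}}
\]
is within a factor $12\Theta^2$ of $\nu/\mu$ for some critical value $\nu$. Since $\nu\ge\nu_+$ or $\nu\le\nu_-$, we have
\begin{equation}\label{alt}
\mbox{either}\quad \frac{d^{(j)}}{d^{(i)}}\le12\Theta^2\tau_+<1\quad\mbox{or}\quad\frac{d^{(i)}}{d^{(j)}}\le12\Theta^2\tau_-<1 .
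\end{equation}
Next, let $j\in N$ and $x_*^{(j)}>0$. Then $x_*^{(j)}s^{(j)}$ is within a factor $2\Theta$ of a critical value. By (\ref{gap}), this value is at most $4n\Theta\mu<\nu_+$, so it is at most $\nu_-$. Since $D^{-1}x_*=x_*s/\sqrt{xs}$, this fact and (\ref{gap}) give
\begin{equation}\label{star}
\|(D^{-1}x_*)_N\|_\infty\le4\Theta\tau_-\sqrt\mu,\qquad \|D^{-1}x_*\|\le4n\sqrt\mu .
\end{equation}
By symmetry, the same bounds hold for $(Ds_*)_B$ and $Ds_*$.

{\em 2. Choice of a basis.} Let the basis $J$ maximize $\sum_{i\in J}d^{(i)}$, and let $\bar J$ be its complement. Put $W=D_J^{-1}A_J^{-1}A_{\bar J}D_{\bar J}$. The conditions on $\bar x$ and $\bar s$ read
\begin{equation}\label{tab}
\bar x_J+W\bar x_{\bar J}=0,\qquad \bar s_{\bar J}-W^T\bar s_J=0 .
\end{equation}
If $W^{(i,j)}\ne0$, then exchanging $i$ for $j$ gives another basis. In this case, $d^{(j)}\le d^{(i)}$ and $|W^{(i,j)}|\le\kappa d^{(j)}/d^{(i)}\le\kappa$. Write $W=W_0+W_++W_-$, where $W_+$ contains the entries with $i\in B$, $j\in N$, and $W_-$ contains those with $i\in N$, $j\in B$. By (\ref{alt}),
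\[
\|W_\pm\|\le12n\kappa\Theta^2\tau_\pm\le\Theta^3\tau_\pm .
\]

{\em 3. The projector.} In the ordering $(J,\bar J)$, define
\[
U=\begin{pmatrix}I&W_0\\-W_0^T&I\end{pmatrix},\qquad\mbox{so that}\qquad
UU^T=\begin{pmatrix}I+W_0W_0^T&0\\0&I+W_0^TW_0\end{pmatrix}\succeq I .
\]
A row of $U$ with index in $B$ is supported in $B$, and the same is true for $N$. Let $U_+$ consist of the rows with indices in $(J\cap B)\cup(\bar J\cap N)$, and let $U_-$ consist of the other rows. Moving the terms with $W_\pm$ in (\ref{tab}) to the right-hand side, we get
\[
U_+f=C_+g,\qquad U_-g=C_-f .
\]
The matrix $C_\pm$ is formed by the blocks $-W_\pm$ and $W_\pm^T$, which occupy disjoint rows and columns. Thus, $\|C_\pm\|\le\|W_\pm\|$.

Each row of $U_+$ is orthogonal to each row of $U_-$. Indeed, either one index lies in $J$ and the other in $\bar J$, or the rows have disjoint supports. Let $\Pi$ be the orthogonal projector onto the row space of $U_-$. Since $U$ is non-singular, $I-\Pi$ projects onto the row space of $U_+$. The matrices $U_\pm^T(U_\pm U_\pm^T)^{-1}$ have norm at most one. Multiplying the two equations by them, we obtain (\ref{form}) and the bounds for $E_\pm$.

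{\em 4. The last estimate.} We have $\|\Pi\sqrt{xs}\|\le\|U_-\sqrt{xs}\|$. Let $i\in J\cap N$. Apply (\ref{tab}) to $\bar x=\sqrt{xs}-D^{-1}x_*$, whose norm is at most $5n\sqrt\mu$. By (\ref{star}),
\[
|(U\sqrt{xs})^{(i)}|\le|(UD^{-1}x_*)^{(i)}|+\|W_-\|\,\|\bar x\|
\le(4n\kappa\Theta+5n\Theta^3)\tau_-\sqrt\mu\le6n\Theta^3\tau_-\sqrt\mu .
\]
For $i\in\bar J\cap B$, the same bound follows with $\bar s=\sqrt{xs}-Ds_*$. It remains to note that $6n^{3/2}\le\frac12\Theta$.
\end{proof}

\section{Predictor abilities between critical values}\label{sc-Main}

Let $\nu_1>\dots>\nu_{M-1}$ be the critical values in $(0,\bar\mu)$. Put $\nu_0=\bar\mu$ and $\nu_M=0$. Thus, $M\le m(n-m)+1$. Define
\[
\Gamma=\frac{2000\,p^2\,\Theta^4}{\beta}.
\]

\begin{theorem}\label{th-Main}
Let method (\ref{method}) start from any point of ${\cal F}_0$. If $\nu_{l+1}<\mu_k\le\nu_l$, then
\begin{equation}\label{main}
\mu_{k+1}\;\le\;\mu_k\Big(\frac{\Gamma\mu_k}{\nu_l}\Big)^p+\Gamma\nu_{l+1}.
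\end{equation}
\end{theorem}
\begin{proof}
Let $\tau_+=\mu_k/\nu_l$, $\tau_-=\nu_{l+1}/\mu_k$, and
\[
\vartheta=\frac1{100p},\qquad \lambda_\pm=1000\,p\,\Theta^4\tau_\pm,\qquad \zeta_j=\lambda_+^j+\lambda_- .
\]
If $\lambda_+>1$ or $\lambda_->1$, then (\ref{main}) follows from $\mu_{k+1}\le\mu_k$. So assume $\lambda_\pm\le1$. Then $\zeta_j$ is non-increasing, and
\begin{equation}\label{zeta}
\zeta_i\zeta_j\le3\zeta_{i+j},\qquad \lambda_+\zeta_j\le\zeta_{j+1},\qquad i,j\ge0 .
\end{equation}
Theorem~\ref{th-Form} applies. Together with (\ref{late}) and $\rho\ge\frac56\mu_k$, it gives
\begin{equation}\label{small}
\|E_+\|,\ \ \|E_+\xi\|,\ \ \|\eta\|,\ \ \frac{\|v\|^2}\rho\ \le\ \frac{\vartheta\lambda_+}{10},
\qquad \|E_-\|,\ \ \|\Pi\xi\|\ \le\ \frac{\vartheta\lambda_-}{10}.
\end{equation}

Let $f_j$ and $g_j$ be the large and small parts of $(\bar x_j,\bar s_j)$, and put $f_0=g_0=\xi$. As in the asymptotic theory of weighted paths (see \cite{SWM}), we divide the small variables by the path parameter. Namely, let $q_j=g_0+\dots+g_j$, so that $\sum_j\alpha^jg_j=(1-\alpha)\sum_j\alpha^jq_j$. Cancelling $1-\alpha$ in (\ref{series}), we get
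\[
\Big(\sum_{j\ge0}\alpha^jf_j\Big)\Big(\sum_{j\ge0}\alpha^jq_j\Big)=\xi^2+\alpha\,\xi\eta .
\]
From this identity and (\ref{form}), for all $j\ge1$ we have
\begin{equation}\label{three}
\begin{aligned}
f_j+q_j&=[j=1]\,\eta-\frac1\xi\sum_{i=1}^{j-1}f_iq_{j-i},\\
(I-\Pi)f_j&=E_+(q_j-q_{j-1}),\\
\Pi q_j&=\Pi\xi+E_-(f_1+\dots+f_j).
\end{aligned}
\end{equation}

Put $t_j=\max\{\|f_j\|,\|q_j\|\}$. Let us prove by induction that
\begin{equation}\label{ind}
t_j\le\vartheta\zeta_j,\qquad 1\le j\le p .
\end{equation}
We have $f_j=(I-\Pi)f_j+\Pi(f_j+q_j)-\Pi q_j$, and there is a similar formula for $q_j$. Hence, $t_j$ is at most the sum of the norms of the three left-hand sides in (\ref{three}). Assume (\ref{ind}) for the smaller indices. Then $t_1+\dots+t_{j-1}\le2p\vartheta\le1$. By (\ref{zeta}) and (\ref{small}),
\[
\begin{aligned}
\|f_j+q_j\|&\le0.1\,\vartheta\zeta_j+6p\,\vartheta^2\zeta_j=0.16\,\vartheta\zeta_j,\\
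\|(I-\Pi)f_j\|&\le0.1\,\vartheta t_j+0.1\,\vartheta\zeta_j,\\
\|\Pi q_j\|&\le0.1\,\vartheta t_j+0.2\,\vartheta\zeta_j .
\end{aligned}
\]
Thus, $(1-0.2\,\vartheta)t_j\le0.46\,\vartheta\zeta_j$, which proves (\ref{ind}).

Since $g_j=q_j-q_{j-1}$ and $\|\xi\|_\infty\le2$, it follows that $\|g_j\|_\infty\le3\zeta_{j-1}$ for $1\le j\le p$. The vector $\bar x_i\bar s_j$ coincides with $f_ig_j$ on $B$ and with $g_if_j$ on $N$. Therefore, if $i,j\le p$ and $i+j>p$, then
\[
\|\bar x_i\bar s_j\|\le3\vartheta(\zeta_i\zeta_{j-1}+\zeta_{i-1}\zeta_j)\le18\,\vartheta\zeta_p .
\]
Consequently, ${\cal R}(\alpha)\le\alpha(18p^2+0.1)\vartheta\zeta_p\le\alpha p\zeta_p$ for $\alpha\in(0,1)$. Apply Lemma~\ref{lm-Step} with $\frac\alpha{1-\alpha}=\frac{\beta}{p\zeta_p}$. We get $\mu_{k+1}\le\frac{2p}\beta(\lambda_+^p+\lambda_-)\mu_k$, and (\ref{main}) follows.
\end{proof}

\begin{corollary}\label{cor-Loc}
Let $\pi_*$ be the smallest critical value, or $+\infty$ if there is none. For every problem with ${\cal F}_0\ne\emptyset$ and all $k\ge0$,
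\[
\mu_{k+1}\le\Big(\frac{\Gamma}{\min\{\pi_*,\bar\mu\}}\Big)^p\mu_k^{p+1}.
\]
\end{corollary}
\begin{proof}
Note that $\min\{\pi_*,\bar\mu\}=\nu_{M-1}$. For $\mu_k\le\nu_{M-1}$, this is (\ref{main}). For larger $\mu_k$, the right-hand side exceeds $\mu_k$.
\end{proof}

Since $\mu_k\to0$ by Lemma~\ref{lm-Init}, the quadratic and cubic convergence of the methods of \cite{Nes} needs neither non-degeneracy nor uniqueness of the solution.

\section{Global complexity}\label{sc-Comp}

Theorem~\ref{th-Main} gives no information when $\ln\mu_k$ is within $\ln\Gamma$ of some $\ln\nu_l$. Using the linear rate in these zones would cost $O(n^{2.5}\ln\Gamma)$ iterations. To do better, we count the coordinates which restrict the step.

Put $L=\ln(2\Gamma)$. We call an index $i$ {\em active} at a balanced point if $\ell_x^{(i)}+\ell_s^{(i)}\le L$.

\begin{lemma}\label{lm-Act}
If a $\mu$-balanced point has $a$ active indices, then $\|\theta_x\theta_s\|_1\le3(a+4)$ and $\|\theta_x\|_\infty,\|\theta_s\|_\infty\le1+\sqrt{3(a+4)}$.
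\end{lemma}
\begin{proof}
Since $\theta_x+\theta_s=e$, every component of $\theta_x\theta_s$ is at most $\frac14$. By Lemma~\ref{lm-Key}, an inactive component is at most $\Theta^2\exp(-L)\le\frac1n$. Hence, the positive components of $xs\,\theta_x\theta_s$ sum to at most $2\mu(\frac a4+1)$. The sum of all its components is $\la P\sqrt{xs},Q\sqrt{xs}\ra=0$. So its $\ell_1$-norm is at most $\mu(a+4)$, and the first bound follows. For the second bound, note that $|\theta_x^{(i)}|$ and $|\theta_s^{(i)}|$ differ by at most one.
\end{proof}

An index is active when the point $(\ln x^{(i)},\ln s^{(i)})$ is close to the grid ${\cal X}\times{\cal S}$. This grid has up to $m(n-m)$ nodes, but a monotone curve passes through fewer than $n$ of them. The next lemma combines this observation with the near-monotonicity of the central path, known from \cite{VY}.

\begin{lemma}\label{lm-Vis}
Let a $\mu$-balanced point be given for each $\mu$ from some set. For every $i$, the values $\ln\mu$ at which $i$ is active can be covered by $n$ intervals of length $14L$.
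\end{lemma}
\begin{proof}
Let $u$ and $u'$ be balanced with parameters $\mu\ge\mu'$. Then $\la s,x'\ra+\la s',x\ra=\la s,x\ra+\la s',x'\ra\le4n\mu$. Hence,
\begin{equation}\label{mono}
x'\le12n\,x,\qquad s'\le12n\,s .
\end{equation}
Take a sequence of points at which $i$ is active, with $\ln\mu$ decreasing by more than $7L$ from each point to the next. It suffices to prove that it has at most $n$ terms, since a longest such sequence provides the centers of the intervals.

Let $a_j$ and $a'_j$ be the values of $\ln x^{(i)}$ and $\ln s^{(i)}$ at the $j$th point. Let $\hat a_j$ and $\hat a'_j$ be their minima over the first $j$ points. Since $L\ge\ln(12n)$, inequality (\ref{mono}) gives $a_j\le\hat a_j+L$ and $a'_j\le\hat a'_j+L$. The points are balanced, so
\[
a_{j+1}+a'_{j+1}<a_j+a'_j+\ln6-7L\le\hat a_j+\hat a'_j-4L .
\]
Thus, $a_{j+1}<\hat a_j-2L$ or $a'_{j+1}<\hat a'_j-2L$. In the first case, an element of ${\cal X}$ nearest to $a_{j+1}$ is less than $\hat a_j-L$, while those nearest to $a_1,\dots,a_j$ are at least $\hat a_j-L$. The second case is symmetric. So each point uses a new element of ${\cal X}$ or of ${\cal S}$, and $|{\cal X}|+|{\cal S}|\le n$.
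\end{proof}

\begin{theorem}\label{th-Comp}
Let $0<\epsilon\le\mu_0/3$. For any starting point in ${\cal F}_0$, the number of iterations of method (\ref{method}) with $\mu_k>\epsilon$ does not exceed (\ref{total}).
\end{theorem}
\begin{proof}
The initial stage is bounded by Lemma~\ref{lm-Init}. Call a later iteration {\em close} if $|\ln(\mu_k/\nu_l)|\le2L$ for some $l<M$, and {\em remote} otherwise.

Consider the remote iterations with $\mu_k\in(\nu_{l+1},\nu_l]$. For them, $a_k=\ln(\nu_l/\mu_k)-L$ lies between $1$ and $\ln(\mu_0/\epsilon)$. By (\ref{main}), either $\mu_{k+1}\le2\Gamma\nu_{l+1}$ or $\mu_{k+1}\le\mu_k(2\Gamma\mu_k/\nu_l)^p$. In the first case, this is the last remote iteration in the interval. In the second case, $a_{k+1}\ge(p+1)a_k$. Hence, the total number of remote iterations is at most
\[
M\Big(1+\log_{p+1}\ln\frac{\mu_0}\epsilon\Big).
\]

Let ${\cal C}$ be the set of close iterations, and let $n_k$ be the number of active indices at the start of the $k$th predictor step. We have $\bar x_1=P\eta-\xi\theta_x$ and $\bar s_1=Q\eta-\xi\theta_s$. By (\ref{late}) and Lemma~\ref{lm-Act}, Lemma~\ref{lm-K} applies with $K=O(\sqrt{n_k+1})$. Thus, the numbers $t_k=\min\{1,\ln(\mu_k/\mu_{k+1})\}$ satisfy $1=O(t_k\sqrt{n_k+1})$.

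If the values $\ln\mu_k$ lie in an interval of length $\ell$, then the corresponding $t_k$ sum to at most $\ell+1$. By the definition of ${\cal C}$ and by Lemma~\ref{lm-Vis},
\[
\sum_{k\in{\cal C}}t_k\le M(4L+1),\qquad \sum_{k\in{\cal C}}t_kn_k\le n^2(14L+1).
\]
Since $M\le n^2$, the Cauchy--Schwarz inequality gives
\[
|{\cal C}|=O\Big(\Big[\sum_{k\in{\cal C}}t_k\Big]^{1/2}\Big[\sum_{k\in{\cal C}}t_k(n_k+1)\Big]^{1/2}\Big)=O(n\sqrt M\,L).
\]

As $L=O(\ln(np\kappa))$, we have proved (\ref{total}) with $\kappa$ in place of $\kappa^*$. Finally, let $H$ be a positive diagonal matrix. The substitution $(A,c,x,s)\to(AH,Hc,H^{-1}x,Hs)$ transforms a run of the method into a run with the same targets. Hence, the bound holds with $\kappa(AH)$ for every $H$.
\end{proof}

Note that the method does not use $\kappa^*$, the scaling $H$, or the critical values.

The same counting applies to the central path $x_\mu s_\mu=\mu e$. Denote by $\dot x_\mu$ and $\dot s_\mu$ its derivatives in $\mu$.

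\begin{corollary}\label{cor-Curv}
The Sonnevend--Stoer--Zhao curvature of the central path satisfies
\[
\int_0^\infty\|\mu\,\dot x_\mu\dot s_\mu\|^{1/2}\,\frac{d\mu}{\mu}=O\Big(n\sqrt{m(n-m)}\,\ln(n\kappa^*)\Big).
\]
\end{corollary}
\begin{proof}
Differentiation of the path gives $\mu\dot x_\mu\dot s_\mu=\theta_x\theta_s$. Define $L$ with $p=1$ and $\beta=\frac14$, and integrate in $t=\ln\mu$. Let $\ell(t)$ be the distance from $t$ to ${\cal X}+{\cal S}$. Then $\ell_x^{(i)}+\ell_s^{(i)}\ge\ell(t)$, and Lemma~\ref{lm-Key} gives $\|\theta_x\theta_s\|\le\exp(L-\ell(t))$. So the set $\{\ell(t)>L\}$ contributes $O(m(n-m))$.

Its complement has measure at most $2Lm(n-m)$. By Lemma~\ref{lm-Vis}, the integral of the number of active indices is at most $14n^2L$. By Lemma~\ref{lm-Act} and the Cauchy--Schwarz inequality, the complement contributes $O(nL\sqrt{m(n-m)})$. The integral is scale-invariant, so $\kappa$ can be replaced by $\kappa^*$.
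\end{proof}

\section{Lower bounds}\label{sc-Low}

The critical values are generated by at most $n$ numbers. Nevertheless, almost $n^2$ of them can slow the method down. A quadratic number of Vavasis--Ye crossover events was exhibited in \cite{MMT}, but a crossover by itself does not force an iteration. We encode minima and maxima by linear inequalities, as in the tropical constructions of \cite{ABGJ}, and arrange them in a merging network. The large parameter enters only $b$ and $c$.

\begin{theorem}\label{th-Low}
Let $q\ge2$ be a power of two. There is a matrix $A$ with entries $0,\pm1$ and $n=O(q\ln q)$ columns with the following property. Fix $p$ and $\beta$. For all sufficiently large $\Lambda$, there are $b$, $c$, and a starting point on the central path with $\mu_0=\Lambda$ such that, for $\epsilon=\Lambda^{-q^2}$:
\begin{itemize}
\item[a)] for each $l=0,\dots,q^2-1$, method (\ref{method}) has an iteration with $\Lambda^{-l}/K<\mu_k<K\Lambda^{-l}$;
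\item[b)] if $p=1$, it has at least $q^2\big(\log_2\ln\frac{\mu_0}\epsilon-K_1\big)$ iterations with $\mu_k>\epsilon$.
\end{itemize}
The constants $K$ and $K_1$ do not depend on $\Lambda$.
\end{theorem}
\begin{proof}
{\em 1. The problem.} Batcher's network \cite{Bat} merges two sorted lists of length $q$ with $O(q\ln q)$ comparators. Each comparator returns the minimum and the maximum of its two inputs. Introduce a non-negative variable for each wire. Denote the input variables by $a_i$ and $a'_j$, where $0\le i,j<q$. We minimize $\sum_j\Lambda^{-j}a'_j$ subject to $a_i\le\Lambda^{-iq}$ and, for each comparator with inputs $g$ and $g'$,
\[
g_{\min}\le g,\qquad g_{\min}\le g',\qquad g_{\max}\le g+g' .
\]
Slack variables bring this problem to the form (\ref{LP}), with $A$ independent of $\Lambda$. The primal problem is strictly feasible and has bounded level sets, so ${\cal F}_0\ne\emptyset$. The optimal value is zero.

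{\em 2. Values on the wires.} For a wire $g$, let $G(\mu)$ be the value it carries when the network receives the sorted lists $\{\Lambda^{-iq}\}$ and $\{\Lambda^j\mu\}$. Call $u\in{\cal F}_0$ {\em $\mu$-admissible} if $C_0^{-1}\mu e\le xs\le C_0\mu e$. At such a point,
\begin{equation}\label{wire}
C^{-1}G(\mu)\le g\le C\,G(\mu),
\end{equation}
where $C$ is independent of $\Lambda$ and $\mu$. Indeed, the objective is at most $nC_0\mu$, which gives the upper bound for the inputs. Each comparator at most doubles the constant. For the lower bound, the values $G(\mu)/q$ define a feasible point $x'$ with $\la c,x'\ra=\mu$. Then $\la s,x'\ra=\mu-\la b,y\ra\le(1+nC_0)\mu$, and hence $x'\le C_0(1+nC_0)x$.

{\em 3. Turns.} Let $l=iq+j$ and $\nu=\Lambda^{-l}$. The inputs $\Lambda^{-iq}$ and $\Lambda^j\mu$ coincide at $\mu=\nu$, and no other pair coincides for $\mu\in(\nu/\Lambda,\Lambda\nu)$. So, on this interval, one output wire $g$ carries $G(\mu)=\Lambda^{-iq}\min\{1,\mu/\nu\}$.

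Put $K=6p^2C^2$ and let $\Lambda>K^2$. We claim that no polynomial curve $u(\mu)$ of degree at most $p$ is $\mu$-admissible for all $\mu\in[\nu/K,K\nu]$. Otherwise, by (\ref{wire}), the polynomial $\varphi(t)=\Lambda^{iq}g(t\nu)$ is bounded by $C$ on $[1/K,K]$. Markov's inequality gives $|\varphi'|\le\frac{2p^2C}{K-1/K}\le\frac{4p^2C}K$ there. Then
\[
\frac1C\le\varphi(1)\le\varphi(1/K)+\frac{4p^2C}K\le\frac{(1+4p^2)C}{K}<\frac1C,
\]
which is a contradiction.

Start the method at the central point with $x_0s_0=\Lambda e$. Then $v=0$, $h=0$, and $\rho=\mu$. By Lemma~\ref{lm-Cor}, each predictor curve is admissible for the parameter $(1-\alpha)\mu_k$. Hence, no step can pass over the whole interval $[\nu/K,K\nu]$. Since $\mu_k\to0$, this proves a).

{\em 4. The case $p=1$.} At $\alpha=1-t$, the products on the predictor line are
\[
t\,xs+(1-t)^2\Delta_1^x\Delta_1^s,\qquad\mbox{where}\quad \tfrac12\mu_ke\le xs\le\tfrac32\mu_ke .
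\]
Suppose that the line is admissible for $t\in[t_0,1]$, where $0<t_0\le\frac12$. Then $\|\Delta_1^x\Delta_1^s\|_\infty\le4C_0t_0\mu_k$. Thus, for $1\le t\le\frac1{16C_0t_0}$, the products lie between $\frac14t\mu_k$ and $\frac74t\mu_k$. By continuity, $x$ and $s$ stay positive, so this backward extension of the line is admissible too.

Put $K'=16C_0K^3$, and let $\mu_k\le K\nu$. If $t_0<\mu_k/(K'\nu)$, then the extended line covers $[\nu/K,K\nu]$, which is impossible. Therefore,
\[
\mu_{k+1}\ge\frac{\mu_k^2}{K'\nu}\qquad\mbox{whenever }\mu_k\le K\nu .
\]
In other words, $\ln(K'\nu/\mu_k)$ at most doubles at each such iteration. At the iteration provided by a), it is less than $\ln(KK')$. So at least $\log_2\frac{\ln\Lambda}{2\ln(KK')}$ iterations have $\mu_k\in(\nu\Lambda^{-1/2},K\nu)$. These $q^2$ intervals are disjoint and lie above $\epsilon$. Since $\ln(\mu_0/\epsilon)=(q^2+1)\ln\Lambda$, we obtain b).
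\end{proof}

In this example, $q^2=\Omega(n^2/\ln^2n)$. Thus, for $p=1$, the worst-case coefficient of $\log_2\ln(\mu_0/\epsilon)$ lies between $\Omega(n^2/\ln^2n)$ and $n^2/4+1$. For $p\ge2$, we have proved that the method stops near this many separated values of $\mu$, but we have not proved a doubly logarithmic lower bound.

\begin{thebibliography}{99}

\bibitem{ABGJ} X.~Allamigeon, P.~Benchimol, S.~Gaubert, M.~Joswig. Log-barrier interior point methods are not strongly polynomial. {\em SIAM J. Appl. Algebra Geom.} 2 (2018).

\bibitem{ADLNV} X.~Allamigeon, D.~Dadush, G.~Loho, B.~Natura, L.~A.~V\'egh. Interior point methods are not worse than Simplex. {\em SIAM J. Comput.} (2025); arXiv:2206.08810.

\bibitem{Bat} K.~E.~Batcher. Sorting networks and their applications. {\em AFIPS Spring Joint Computer Conference} (1968).

\bibitem{BT} A.~Ben-Tal, M.~Teboulle. A geometric property of the least squares solution of linear equations. {\em Linear Algebra Appl.} 139 (1990).

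\bibitem{DHNV} D.~Dadush, S.~Huiberts, B.~Natura, L.~A.~V\'egh. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. {\em Math. Program.} (2024); arXiv:1912.06252.

\bibitem{DKNOV} D.~Dadush, Z.~K.~Koh, B.~Natura, N.~Olver, L.~A.~V\'egh. A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. {\em STOC} (2024).

\bibitem{DMNV} D.~Dadush, H.~Ma, B.~Natura, L.~A.~V\'egh. Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following (2026).

\bibitem{AFF} M.~E.-Nagy, T.~Ill\'es, Yu.~Nesterov, P.~R.~Rig\'o. New interior-point algorithm for linear optimization based on a universal tangent direction. Preprint (2024).

\bibitem{LCP} M.~E.-Nagy, T.~Ill\'es, Yu.~Nesterov, P.~R.~Rig\'o. Interior-point algorithms for monotone linear complementarity problem based on different predictor directions. arXiv:2507.22185 (2025).

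\bibitem{HY} P.-F.~Hung, Y.~Ye. An asymptotical $O(\sqrt nL)$-iteration path-following linear programming algorithm that uses wide neighborhoods. {\em SIAM J. Optim.} 6 (1996).

\bibitem{Meh} S.~Mehrotra. Quadratic convergence in a primal-dual method. {\em Math. Oper. Res.} 18 (1993).

\bibitem{MMT} S.~Mizuno, N.~Megiddo, T.~Tsuchiya. A linear programming instance with many crossover events. {\em J. Complexity} 12 (1996).

\bibitem{MTY} S.~Mizuno, M.~J.~Todd, Y.~Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. {\em Math. Oper. Res.} 18 (1993).

\bibitem{MAR} R.~D.~C.~Monteiro, I.~Adler, M.~G.~C.~Resende. A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. {\em Math. Oper. Res.} 15 (1990).

\bibitem{MT05} R.~D.~C.~Monteiro, T.~Tsuchiya. A new iteration-complexity bound for the MTY predictor-corrector algorithm. {\em SIAM J. Optim.} 15 (2005).

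\bibitem{MT08} R.~D.~C.~Monteiro, T.~Tsuchiya. A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms. {\em Math. Program.} 115 (2008).

\bibitem{PTS} Yu.~Nesterov. Parabolic target space and primal-dual interior-point methods. {\em Discrete Appl. Math.} 156 (2008).

\bibitem{Nes} Yu.~Nesterov. Local and global convergence of greedy parabolic target-following methods for linear programming. arXiv:2412.14934 (2024).

\bibitem{SSZ} G.~Sonnevend, J.~Stoer, G.~Zhao. On the complexity of following the central path of linear programs by linear extrapolation II. {\em Math. Program.} 52 (1991).

\bibitem{SWM} J.~Stoer, M.~Wechs, S.~Mizuno. High order infeasible-interior-point methods for solving sufficient linear complementarity problems. {\em Math. Oper. Res.} 23 (1998).

\bibitem{VY} S.~A.~Vavasis, Y.~Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. {\em Math. Program.} 74 (1996).

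\bibitem{YGTZ} Y.~Ye, O.~G\"uler, R.~A.~Tapia, Y.~Zhang. A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming. {\em Math. Program.} 59 (1993).

\end{thebibliography}

\end{document}
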